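\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem1}{Theorem}
\newtheorem{notation}{Notation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Larger Bundles of I.I.D.\ Log-Concave Items\\Earn More per Item}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller with no production costs offers $k$ items to one additive buyer, whose values are nonnegative and i.i.d. Kupfer \cite{kupfer} showed that bundling earns at least $55.9\%$ of the revenue from separate sales, and that the worst case is essentially this bad. We prove that if the values have a log-concave density, then bundling earns strictly more than separate sales for every $k\geq 2$. In fact, the optimal revenue per item is strictly increasing in the size of the bundle, so the grand bundle is the unique best partition of the items. Earlier comparisons for log-concave values required a symmetric density, a special family of densities, or sufficiently many items. A monotone hazard rate is not enough for the conclusion.
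\end{abstract}

\section{Introduction}
A seller has $k$ items and faces one additive buyer. The buyer's values are drawn independently from a known distribution $F$ on $\mathbb{R}_+$, and the items cost nothing to produce. For a single item a posted price is optimal, by Myerson \cite{myerson}. For several items the seller can post a price for each one, earning $SRev$, or one price for all of them, earning $BRev$. She can also divide the items into smaller bundles and price each of those. Which should she do?

One line of work answers this up to a constant factor. Hart and Nisan \cite{hn} proved that $BRev\geq SRev/4$. Kupfer \cite{kupfer} found the best constant, about $55.9\%$, which is approached by values in $\{0,1\}$. Recently Giannakopoulos and Hahn \cite{gh} showed that bundling i.i.d.\ items earns at least $40\%$ of the revenue of any mechanism. These bounds do not say which of the simple options is better.

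An older line of work asks exactly that. Schmalensee \cite{schmalensee} treated Gaussian values. Bakos and Brynjolfsson \cite{bb} used the law of large numbers to show that very large bundles extract almost the whole surplus. They also asked whether each added item helps, and addressed this under further hypotheses on the distributions of the average values. The closest work to ours is by Fang and Norman \cite{fn}, who compare bundling with separate sales for any number of items when the density is log-concave and \emph{symmetric}. Their tool is Proschan's theorem \cite{proschan}, by which enlarging the bundle then raises demand at every per-item price below the mean. There are also special cases in which bundling is optimal among all mechanisms, such as i.i.d.\ exponential values \cite{g}; see also \cite{hn,mhj}.

Values are bounded below by zero and are often skewed, so symmetry is a serious restriction. Without it the argument through Proschan's theorem breaks down. The optimal price can lie above the mean, and two items bundled at twice the optimal price can earn less than they do separately (see the remark after Lemma \ref{one}). We show that log-concavity alone nevertheless decides the question, for every number of items.

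\begin{theorem}\label{main}
Let $F$ be a distribution on $\mathbb{R}_+$ with a log-concave density. For every integer $k\geq 1$,
\[\frac{BRev(F^{k+1})}{k+1}>\frac{BRev(F^{k})}{k}.\]
Consequently, for every $k\geq 2$,
\[BRev(F^k)>SRev(F^k),\]
and the grand bundle earns strictly more than any other partition of the items into bundles.

For each $k$, the infimum of $BRev(F^k)/SRev(F^k)$ over such $F$ is $1$. For two items the ratio can be less than $1$ if $F$ is only assumed to have a monotone hazard rate, or if the values are independent and log-concave but not identically distributed.
\end{theorem}

The theorem covers, for example, gamma, Weibull and beta distributions with shape parameters at least $1$, and normal distributions truncated to any interval in $\mathbb{R}_+$. For general independent items, by contrast, finding the best partition is NP-hard \cite{rubinstein}.

As in \cite{hn,kupfer}, we fix the optimal price and pass to a stochastically smaller distribution that sells equally often at that price. Here this has to be done for the value of a whole bundle, so we need to know what distinguishes a sum of $n$ i.i.d.\ log-concave values from an arbitrary log-concave value. Our main tool is that the density of the sum \emph{remains log-concave after division by $x^{n-1}$} (Lemma \ref{order}).

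\section{Notation and Preliminaries}
Let $X_1,X_2,\dots$ be independent with distribution $F$ and density $f$. Write $g_n$ and $G_n$ for the density and the cumulative function of $S_n=X_1+\dots+X_n$. Then
\begin{itemize}
\item $BRev(F^k)=\sup_{t\geq0} t\,\PP(S_k\geq t)$,
\item $SRev(F^k)=k\cdot BRev(F^1)$.
\end{itemize}
An additive buyer decides on disjoint bundles one at a time. Hence a partition into bundles of sizes $k_1,\dots,k_m$, optimally priced, earns $\sum_j BRev(F^{k_j})$.

A nonnegative function is log-concave if its logarithm, which may take the value $-\infty$, is concave. We use the following standard facts \cite{sw}. Log-concavity is preserved by products, convolutions and pointwise limits. A log-concave density is bounded, is continuous in the interior of its support, and has exponentially decaying tails. Its cumulative function is log-concave. In particular, if $f$ is log-concave then optimal prices exist, and $g_n$ is continuous on $\mathbb{R}$ for $n\geq2$.

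\begin{notation}\label{not}
When comparing bundles of $n$ and $n+1$ items, we write $W=S_n$, $g=g_n$ and $G=G_n$. We scale the values so that $1$ is an optimal price for $W$, and put
\[q=\PP(W\geq1)=BRev(F^n).\]
If $n\geq2$, or if $n=1$ and $q<1$, then $g$ is continuous at $1$ and the first-order condition gives $g(1)=q$. For $n\geq2$ this forces $q<1$. Whenever $q<1$ we define
\[A=\frac{g(1)}{G(1)}=\frac{q}{1-q},\qquad\text{so that}\qquad 1-q=\frac1{1+A}.\]
\end{notation}

With this notation, the inequality to be proved is
\begin{equation}\label{goal}
BRev(F^{n+1})>\Big(1+\frac1n\Big)q.
\end{equation}

\section{Upper Bound}
We begin with the examples that give the last part of Theorem \ref{main}.

\begin{theorem1}
For every $k$ and $\epsilon>0$ there is an $F$ with a log-concave density such that $BRev(F^k)\leq(1+\epsilon)SRev(F^k)$. Moreover, $BRev<SRev$ holds for some pair of i.i.d.\ items with a monotone hazard rate, and for some pair of independent items with log-concave densities.
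\end{theorem1}

\begin{proof}
If $F$ is uniform on $[1,1+\epsilon]$, then $SRev(F^k)\geq k$ and $BRev(F^k)\leq(1+\epsilon)k$.

Next let $\PP(X\geq x)=e^{-x/4}$ on $[0,1]$, with $X\leq1$. This survival function is log-concave, which is the monotone hazard rate condition. Two items sold separately earn $2e^{-1/4}$. A bundle price $t\in[1,2]$ earns $te^{-t/4}(6-t)/4$, which is increasing in $t$, and lower prices earn at most $1$. Thus $BRev=2e^{-1/2}<0.78\,SRev$. To remove the atom at $1$, add to each value an independent uniform variable on $[0,\epsilon]$. The survival function stays log-concave, and each revenue changes by at most $2\epsilon$.

Finally, let one value be uniform on $[1,1+\epsilon]$ and the other exponential with mean $1$. Then $SRev\geq1+1/e$, while $BRev\leq1+\epsilon$.
\end{proof}

\section{Lower Bound}
From now on $f$ is log-concave and vanishes on the negative half-line. We first prove a covariance inequality (Lemma \ref{cov}) and use it to obtain the structure of $g_n$ (Lemma \ref{order}). Lemmas \ref{dom} and \ref{adm} turn this structure into explicit upper bounds on $G$ in terms of $A$. We then prove \eqref{goal} in three parts. Lemma \ref{large} handles all $n\geq5$, and large $A$ for $n=2,3,4$. Lemma \ref{small} handles the rest of $n=2,3,4$, and Lemma \ref{one} handles $n=1$.

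\begin{lemma}\label{cov}
Let $U$ take values in $[0,s]$ and have mean $\mu\in(0,s)$. Let $\phi,\psi$ be continuous nondecreasing functions on an interval that contains $U$ almost surely, with $\phi(U)$, $\psi(U)$ and their product integrable. Then
\[\Cov(\phi(U),\psi(U))\geq\frac{\Cov(\phi(U),U)\,\Cov(\psi(U),U)}{\mu(s-\mu)}.\]
\end{lemma}
\begin{proof}
For $x\leq y$ we have $\Cov(1_{U>x},1_{U>y})=\PP(U\leq x)\PP(U>y)$, and
\begin{align*}
0\leq\Cov(1_{U>x},U)&=\E[(\mu-U)1_{U\leq x}]\leq\mu\,\PP(U\leq x),\\
0\leq\Cov(1_{U>y},U)&=\E[(U-\mu)1_{U>y}]\leq(s-\mu)\PP(U>y).
\end{align*}
So the inequality holds for the indicators $1_{U>x}$ and $1_{U>y}$. By symmetry this is true for all $x,y$. Integrating against $d\phi(x)\,d\psi(y)$, as in Hoeffding's covariance identity, gives the lemma.
\end{proof}

\begin{lemma}\label{order}
For every $n\geq1$, the function $g_n(x)/x^{n-1}$ is log-concave on $(0,\infty)$.
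\end{lemma}

In the terminology of \cite{bm}, $S_n$ is log-concave of order $n$. Exponential values show that the exponent cannot be increased. The summands must be identically distributed: for exponentials of rates $1$ and $2$, the function $2(e^{-x}-e^{-2x})/x$ is strictly log-convex.

\begin{proof}
Convolve $f$ with the log-concave density proportional to $\exp(-x/\epsilon-\epsilon/x)$ on $(0,\infty)$. For $n\geq2$, the $n$-fold convolution of the result tends pointwise to $g_n$ as $\epsilon\to0$. So we may assume that $f$ is smooth on $\mathbb{R}$, has bounded derivatives, and is positive exactly on $(x_0,\infty)$ for some $x_0\geq0$. All expectations below are then finite.

We use induction on $n$, the case $n=1$ being the assumption. Let $n\geq2$, put $h=g_{n-1}$, and fix $s>nx_0$. We must show that $-(\log g_n)''(s)\geq(n-1)/s^2$.

Let $U$ have the density $f(u)h(s-u)/g_n(s)$, which is the law of $X_1$ given $S_n=s$. By symmetry among the summands, its mean is $\mu=s/n$. The functions
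\[\phi(u)=-\frac{f'(u)}{f(u)},\qquad \psi(u)=\frac{h'(s-u)}{h(s-u)}\]
are nondecreasing. Below, all functions inside expectations are evaluated at $U$. From $g_n'=f'*h=f*h'$ and $g_n''=f'*h'$ we get $g_n'/g_n=-\E\phi=\E\psi$ and $g_n''/g_n=-\E[\phi\psi]$. Therefore
\begin{equation}\label{curv}
-(\log g_n)''(s)=\Cov(\phi,\psi).
\end{equation}
Since the mean of $U$ is $s/n$ for every $s$, we have the identities
\[\frac sn\,g_n(s)=\big((xf)*h\big)(s),\qquad \frac{(n-1)s}{n}\,g_n(s)=\big(f*(xh)\big)(s).\]
Differentiate them, putting the derivative on $h$ in the first and on $f$ in the second. After dividing by $g_n(s)$ we obtain
\begin{equation}\label{reg}
\Cov(\psi,U)=\frac1n,\qquad \Cov(\phi,U)=\frac{n-1}{n}.
\end{equation}

By the induction hypothesis $\psi=(n-2)\rho+\psi_0$, where $\rho(u)=1/(s-u)$ and $\psi_0$ is nondecreasing. We bound the two parts separately.

Put $\kappa=(\E\rho-1/s)/\mu$. The function $\rho(u)-1/s-\kappa u$ is convex, vanishes at $0$, and has mean zero. So it changes sign once, from negative to positive, and its covariance with the nondecreasing function $\phi$ is nonnegative. That is, $\Cov(\phi,\rho)\geq\kappa\Cov(\phi,U)$. Since $\Cov(\rho,U)=(s-\mu)\E\rho-1$ and $\mu/s=1/n$, this reads
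\[\Cov(\phi,\rho)\geq\Cov(\phi,U)\,\frac{\Cov(\rho,U)+1/n}{\mu(s-\mu)}.\]
Multiply this by $n-2$ and add Lemma \ref{cov} for the pair $\phi,\psi_0$. By \eqref{reg},
\[\Cov(\phi,\psi)\geq\Cov(\phi,U)\,\frac{\Cov(\psi,U)+(n-2)/n}{\mu(s-\mu)}
=\frac{(n-1)^2/n^2}{(n-1)s^2/n^2}=\frac{n-1}{s^2}.\]
Together with \eqref{curv}, this completes the induction.
\end{proof}

We now use Notation \ref{not}. For a positive integer $\alpha$ let
\[A_\alpha(b)=\Big(\int_0^1y^{\alpha-1}e^{b(y-1)}\,dy\Big)^{-1}.\]
This function increases from $0$ to $\infty$ on $\mathbb{R}$, and $A_\alpha(0)=\alpha$.

\begin{lemma}\label{dom}
Suppose that $q<1$ and $1\leq\alpha\leq n$, and define $b$ by $A_\alpha(b)=A$. Then for all $x\geq0$,
\[G(x)\leq\hat G(x):=q\int_0^xy^{\alpha-1}e^{b(y-1)}\,dy.\]
Also $\hat G(1)=1-q$, and
\begin{equation}\label{mass}
\int_0^\infty(1+y)^{\alpha-1}e^{by}\,dy\geq1.
\end{equation}
\end{lemma}
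\begin{proof}
Let $\hat g=\hat G'$. We have $\hat g(1)=q=g(1)$ and $\hat G(1)=q/A=G(1)$. By Lemma \ref{order}, $\log(g/\hat g)$ is concave. It vanishes at $1$, and it is nonnegative somewhere in $(0,1)$ because $g$ and $\hat g$ have the same integral there. Hence $g\leq\hat g$ on $[1,\infty)$, while on $(0,1)$ the difference $g-\hat g$ can change sign only from negative to positive. Both facts, with $G(1)=\hat G(1)$, give $G\leq\hat G$. Letting $x\to\infty$ shows that $\int_1^\infty\hat g\geq q$, which is \eqref{mass}.
\end{proof}

Call a number $\beta>0$ \emph{admissible} if
\[G(x)\leq(1-q)\Gamma_\beta(x)\quad\text{for }0<x\leq2,\qquad\text{where }\Gamma_\beta(x)=x^\beta e^{(A-\beta)(x-1)}.\]

\begin{lemma}\label{adm}
The following hold.
\begin{enumerate}
\item If $n\geq2$, then $A>1$. The value $\beta=3/2$ is admissible if $A\leq3$, and $\beta=1$ is admissible if $A\geq2$.
\item If $n\geq3$, then $A>3/2$ and $\beta=2$ is admissible.
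\item If $n\geq5$, then $A>2$ and $\beta=3$ is admissible.
\end{enumerate}
\end{lemma}
\begin{proof}
We apply Lemma \ref{dom} with $\alpha=2,3,5$ respectively. At $b=-z<0$, the integral in \eqref{mass} equals $\sum_{j<\alpha}\binom{\alpha-1}{j}j!\,z^{-j-1}$, and
\[A_\alpha(-z)=\frac{z^\alpha}{(\alpha-1)!\,\big(e^z-\sum_{j<\alpha}z^j/j!\big)}.\]
For $(\alpha,z)=(2,5/3),\,(3,2.3),\,(5,3.7)$ the integral is $0.96,\ 0.977\ldots,\ 0.962\ldots$, so in each case $b>-z$. The corresponding values of $A_\alpha(-z)$ are $1.057\ldots,\ 1.509\ldots,\ 2.283\ldots$. This proves the lower bounds on $A$.

Put $\lambda(z)=\log\int_0^1u^{\alpha-1}e^{zu}\,du$ and $\omega(x)=x-1-\log x$. The function $\hat G(x)$ is proportional to $x^\alpha e^{\lambda(bx)}$, so $A=\alpha+b\lambda'(b)$ and
\[\hat G(x)=(1-q)\exp\big(A(x-1)-\alpha\omega(x)+R(x)\big),\]
where $R(x)=\lambda(bx)-\lambda(b)-b\lambda'(b)(x-1)$. Also $\Gamma_\beta(x)=\exp(A(x-1)-\beta\omega(x))$. Thus $\beta=\alpha-\delta$ is admissible whenever $R\leq\delta\omega$ on $(0,2]$.

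The number $\lambda''(z)$ is the variance of the density proportional to $u^{\alpha-1}e^{zu}$ on $[0,1]$. Choose $\zeta\geq z$ so that the density proportional to $e^{\zeta u}$ on $[0,1]$ has the same mean. The ratio of the first density to the second is log-concave, so their difference has the sign pattern $-,+,-$. The first therefore has the smaller variance:
\[\lambda''(z)\leq\frac1{\zeta^2}-\frac1{4\sinh^2(\zeta/2)}
=\frac{d^2}{d\zeta^2}\sum_{j\geq1}\log\Big(1+\frac{\zeta^2}{4\pi^2j^2}\Big)
\leq\sum_{j\geq1}\frac{2}{4\pi^2j^2}=\frac1{12}.\]
The first of these inequalities also gives $\lambda''(z)\leq1/z^2$ for $z>0$.

Both $R$ and $\omega$ vanish at $1$ together with their first derivatives, and $R''(x)=b^2\lambda''(bx)$. This gives two bounds.
\begin{itemize}
\item If $b\geq0$, then $R''\leq1/x^2=\omega''$, so $R\leq\omega$.
\item For every $b$ we have $R\leq b^2(x-1)^2/24$. The ratio $\omega(x)/(x-1)^2$ is decreasing, and at $x=2$ it equals $1-\log2>7/24$. So $R\leq(b^2/7)\,\omega$ on $(0,2]$.
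\end{itemize}
For $\alpha=3$ we may take $\delta=1$, since $2.3^2<7$. For $\alpha=5$ we may take $\delta=2$, since $3.7^2<14$. For $\alpha=2$ and $A\geq2$ we have $b\geq0$, and we take $\delta=1$. For $\alpha=2$ and $A\leq3$ we have $-5/3<b<3/2$, because $A_2(3/2)=3.11\ldots$. Then $b^2<7/2$, and we take $\delta=1/2$.
\end{proof}

In most cases the seller can add an item and keep the same price per item.

\begin{lemma}\label{large}
Inequality \eqref{goal} holds if $n\geq2$ and $A\geq8$, if $n\geq3$ and $A\geq4$, and if $n\geq5$.
\end{lemma}
\begin{proof}
Since $G$ is log-concave, $G(x)\leq(1-q)e^{A(x-1)}$ for all real $x$. By independence,
\[G_{n+1}\Big(1+\frac1n\Big)=\E\,G\Big(1+\frac1n-X_1\Big)\leq(1-q)\,\E e^{-A(X_1-1/n)}=(1-q)\big(\E e^{-A(W-1)}\big)^{1/n}.\]
It is enough to show that $\E e^{-A(W-1)}<1$, for then the price $1+1/n$ is accepted with probability greater than $q$.

Let $\beta$ be admissible and $1<L\leq2$. Replacing $W$ by $\min(W,L)$ gives
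\[\E e^{-A(W-1)}\leq e^{-A(L-1)}+\int_0^LAe^{-A(w-1)}G(w)\,dw\leq e^{-A(L-1)}+\frac{AK}{1+A},\]
where $K=\int_0^L(we^{1-w})^\beta\,dw$. So it suffices that
\begin{equation}\label{lap}
(1+A)e^{-A(L-1)}+A(K-1)<1.
\end{equation}
The first term is decreasing and convex in $A$ wherever $(1+A)(L-1)\geq2$. This condition holds in each of the three cases below.

For $A\geq8$ take $\beta=1$ and $L=4-e$. The integrand of $K$ is at most $1$ and its integral over $[0,1]$ is $e-2$, so $K\leq1$. The first term of \eqref{lap} is at most $9e^{-8(3-e)}<0.95$.

For $n\geq3$ and $A\geq4$ take $\beta=2$ and $L=(13-e^2)/4$. The integral over $[0,1]$ is now $(e^2-5)/4$, so again $K\leq1$. The first term is at most $5e^{-(9-e^2)}$, which is less than $1$ because $9-e^2>1.61>\log5$.

For $n\geq5$ only the range $2<A\leq4$ is left. Take $\beta=3$ and $L=1.7$. Then
\[K=\frac{2e^3}{27}\Big(1-e^{-5.1}\sum_{j=0}^3\frac{5.1^j}{j!}\Big)<1.115.\]
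The left side of \eqref{lap} is convex in $A$. It is below $0.98$ at $A=2$ and below $0.77$ at $A=4$.
\end{proof}

For the remaining small bundles we lower the price slightly, and use the log-concavity of $G$ without passing to its tangent.

\begin{lemma}\label{small}
Inequality \eqref{goal} holds if $n=2$ and $A\leq8$, and if $n\in\{3,4\}$ and $A\leq4$.
\end{lemma}
\begin{proof}
By Lemma \ref{adm}, some row of Table \ref{tab} has the given $n$, a segment $[A_1,A_2]$ containing $A$, and an admissible $\beta$. Take $\tau$ and $L$ from that row, and offer the $n+1$ items at the price $t=(n+1-\tau)/n$. By independence and the log-concavity of $G$,
\[G_{n+1}(t)^n=\E\prod_{i=1}^nG(t-X_i)\leq\E\big[G(t-W/n)^n\big].\]
Write $x(w)=t-w/n$ and $\Gamma=\Gamma_\beta$. In every row we have $t\leq2$, $L\leq2$ and $x(L)>0$. We also have $\beta/t+A-\beta>0$, so $\Gamma$ is increasing on $(0,t]$. Replace $W$ by $\min(W,L)$, apply admissibility, and integrate by parts:
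\[\Big(\frac{G_{n+1}(t)}{1-q}\Big)^n\leq\Gamma(x(L))^n+\int_0^LG(w)\,\Gamma(x(w))^n\Big(\frac{\beta}{x(w)}+A-\beta\Big)dw.\]
Now use $G(w)\leq\Gamma(w)/(1+A)$. The exponential factors combine into a constant:
\[\Gamma(w)\,\Gamma(x(w))^n=e^{-\tau(A-\beta)}\,w^\beta x(w)^{\beta n}.\]
Hence
\begin{equation}\label{Mbound}
\Big(\frac{G_{n+1}(t)}{1-q}\Big)^n\leq e^{-\tau(A-\beta)}M(A),
\end{equation}
where
\begin{gather*}
M(A)=x(L)^{\beta n}e^{-(A-\beta)(L-1)}+\frac{(A-\beta)I+\beta J}{1+A},\\
I=\int_0^Lw^\beta x(w)^{\beta n}\,dw,\qquad J=\int_0^Lw^\beta x(w)^{\beta n-1}\,dw.
\end{gather*}
The integrals $I$ and $J$ do not depend on $A$. Since $\beta n$ is an integer, they are computed by expanding a polynomial. We claim that on $[A_1,A_2]$,
\begin{equation}\label{MN}
M(A)<N(A):=e^{\tau(A-\beta)}\Big(1-\frac{\tau A}{nt}\Big)^n.
\end{equation}

\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|ccc|cc||cc|cc}
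\hline
$n$ & $[A_1,A_2]$ & $\beta$ & $\tau$ & $L$ & $I$ & $J$ & $M(A_1)$ & $M(A_2)$ & $N(A_1)$ & $N(A_2)$\\
\hline
2 & $[1,\,1.8]$   & 1.5 & 0.2 & 2   & 0.9567 & 1.1666 & 0.741 & 0.775 & 0.780 & 0.806\\
2 & $[1.8,\,2.5]$ & 1.5 & 0.2 & 2   & 0.9567 & 1.1666 & 0.775 & 0.797 & 0.806 & 0.824\\
2 & $[2.5,\,3]$   & 1.5 & 0.2 & 2   & 0.9567 & 1.1666 & 0.797 & 0.810 & 0.824 & 0.833\\
2 & $[3,\,8]$     & 1   & 0.1 & 1.5 & 1.0505 & 1.0688 & 0.973 & 0.951 & 0.982 & 1.056\\
3 & $[1.5,\,4]$   & 2   & 0.2 & 1.8 & 0.7927 & 0.8714 & 0.670 & 0.683 & 0.707 & 0.734\\
4 & $[1.5,\,4]$   & 2   & 0.2 & 1.8 & 0.8110 & 0.8685 & 0.682 & 0.692 & 0.699 & 0.719\\
\hline
\end{tabular}
\caption{Adding an item to a bundle of $n=2,3,4$ items. The first five columns are exact. The others are correct to within one unit of the last digit.}
\label{tab}
\end{table}

In every row $(1+A_1)(L-1)\geq2$, so $(1+A)(M(A)-c)$ is convex on the segment for every constant $c$. Taking $c=\max(M(A_1),M(A_2))$ shows that $M$ attains its maximum at an end point. In every row $\tau A_2<nt$, so $N$ is log-concave on the segment and attains its minimum at an end point. Both end values of $M$ are smaller than both end values of $N$ in each row of the table, which proves \eqref{MN}.

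By \eqref{Mbound} and \eqref{MN},
\[G_{n+1}(t)<(1-q)\Big(1-\frac{\tau A}{nt}\Big)=1-q-\frac{\tau q}{nt}.\]
So the price $t$ earns more than $q(t+\tau/n)=(1+1/n)q$.
\end{proof}

\begin{lemma}\label{one}
Inequality \eqref{goal} holds for $n=1$.
\end{lemma}
\begin{proof}
If $q=1$, then $S_2\geq2$ almost surely, and $g_2(2)=0$ by continuity. The revenue $t(1-G_2(t))$ then has value $2$ and derivative $1$ at $t=2$, so $BRev(F^2)>2$.

Suppose that $q<1$, and apply Lemma \ref{dom} with $\alpha=1$. By \eqref{mass}, $b\geq-1$. Put
\[D(b)=e^b+\int_0^1e^{by}\,dy,\]
so that $q=e^b/D(b)$. Each value stochastically dominates a variable $Y$ with cumulative function $\min(\hat G,1)$. The density of $Y$ is $e^{by}/D(b)$ on an interval $[0,L]$, where $L=\infty$ if $b=-1$. Let $Y'$ be an independent copy of $Y$. It is enough to find a price that earns more than $2q$ from $Y+Y'$.

For $b\geq3/2$ we use the price $2$. Here $L=1+\log(1+b)/b\leq2$, so
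\[\PP(Y+Y'\geq2)=\frac1{D(b)^2}\int_2^{2L}(2L-s)e^{bs}\,ds=q^2\,\frac{b^2+2b-2\log(1+b)}{b^2}.\]
Since $1/q=1+(1-e^{-b})/b$, this probability minus $q$ has the sign of
\[\Delta(b)=b(1+e^{-b})-2\log(1+b).\]
We have $\Delta(3/2)>0.002$. Also $\Delta'(b)=(b-1)\big(\frac1{1+b}-e^{-b}\big)$, which is positive for $b>1$. So the price $2$ earns more than $2q$.

For $-1\leq b\leq3/2$ we use the price $5/3$. The density of $Y+Y'$ is at most $se^{bs}/D(b)^2$, so it suffices that
\[\Phi(b):=\frac1{D(b)^2}\int_0^{5/3}se^{bs}\,ds+\frac{6e^b}{5D(b)}<1.\]
The function $D^2\Phi$ is the Laplace transform of a positive measure, so it is log-convex. Also $(\log D)''\leq1/4$, as it is the variance of a distribution on $[0,1]$. Hence $(\log\Phi)''\geq-1/2$. On a segment of length $1/2$, it follows that $\Phi$ is at most $e^{1/64}$ times the larger of its end values. At $b=-1,-\frac12,0,\frac12,1,\frac32$ the values of $\Phi$, rounded up, are
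\[0.938,\quad0.941,\quad0.948,\quad0.956,\quad0.966,\quad0.976.\]
Therefore $\Phi\leq0.976\,e^{1/64}<1$ on the whole range.
\end{proof}

\noindent\emph{Remark.} The lower price in this proof is needed. We have $\Delta(1)<0$, so for the log-concave value $Y$ with $b=1$, a bundle of two items at twice the optimal single-item price earns less than separate sales.

\medskip
The lemmas combine to give the main part of Theorem \ref{main}.

\begin{theorem1}
If $F$ is a distribution on $\mathbb{R}_+$ with a log-concave density, then $BRev(F^k)/k$ is strictly increasing in $k\geq1$. For $k\geq2$ the grand bundle earns strictly more than every other partition, and in particular $BRev(F^k)>SRev(F^k)$.
\end{theorem1}
\begin{proof}
Inequality \eqref{goal} holds for $n=1$ by Lemma \ref{one}, for $n=2,3,4$ by Lemmas \ref{large} and \ref{small}, and for $n\geq5$ by Lemma \ref{large}. This is the strict monotonicity. If a partition has bundles of sizes $k_1,\dots,k_m$ with $m\geq2$, then every $k_j$ is less than $k$, and so
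\[\sum_{j=1}^mBRev(F^{k_j})<\sum_{j=1}^m\frac{k_j}{k}\,BRev(F^k)=BRev(F^k).\]
Selling separately is the case in which every $k_j$ equals $1$.
\end{proof}

\end{document}
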